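\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\vspace{1ex}\noindent{\bf #1}\hspace{0.5em}}{\hfill\rule{.07in}{.1in}\par\vspace{1ex}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AM}{\mathbf{A}}
\newcommand{\BM}{\mathbf{B}}
\newcommand{\GM}{\mathbf{G}}
\newcommand{\IM}{\mathbf{I}}
\newcommand{\LM}{\mathbf{L}}
\newcommand{\MM}{\mathbf{M}}
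\newcommand{\PM}{\mathbf{P}}
\newcommand{\SM}{\mathbf{S}}
\newcommand{\TM}{\mathbf{T}}
\newcommand{\UM}{\mathbf{U}}
\newcommand{\WM}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccot}{arccot}

\title{On the convergence of the Kaczmarz algorithm\\ for prescribed singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the contraction of one sweep of the cyclic Kaczmarz algorithm, for matrices of full
column rank with at least two columns and for every relaxation parameter in $(0,2)$. The number of
rows in the bound of Dai and Sch\"on is replaced by a weighted sum of the squared singular values
of the row-normalized matrix, which is at most $\frac{2}{\pi}\sum_j\sigma_j^2/(2j-1)$. The result
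also improves the later logarithmic bounds, and it removes their logarithm when the singular
values decay like a power. For \emph{every} admissible list of singular values, a complex matrix
attains the guaranteed decrease up to an absolute constant. A real matrix does so if the number of
rows and all multiplicities are even and there are at least four columns. For complex systems that
are overdetermined or not over-relaxed, we also find the worst asymptotic rate for prescribed
singular values, up to a relative error of the order of the inverse condition number.
\end{abstract}

\section{Problem Statement}
This note asks what the singular values of a matrix say about the speed of the Kaczmarz algorithm
(KA) \cite{kac}. Consider a consistent system $\AM\xv=\bv$, where $\AM\in\CC^{m\times n}$ has rank
$n$ and nonzero rows $\av_j^{*}$. Real systems are a special case. Throughout, $m\ge n\ge2$ and
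$0<\lambda<2$. The KA with relaxation parameter $\lambda$ is
\begin{align*}
\xv_{k+1}=\xv_k+\lambda\frac{b_{j}-\av_{j}^{*}\xv_k}{\|\av_{j}\|^2}\av_{j},
\qquad j=\text{mod}(k,m)+1,
\end{align*}
where $\|\cdot\|$ stands for the Euclidean norm and, for matrices, the spectral norm. Put
$\bv_j=\av_j/\|\av_j\|$ and $\PM_j=\bv_j\bv_j^{*}$, and let $\BM$ have the rows $\bv_j^{*}$. A
sweep through the $m$ equations multiplies the error by
\begin{align*}
\MM=(\IM-\lambda\PM_m)\cdots(\IM-\lambda\PM_1).
\end{align*}
We write $\rho=\|\MM\|$ for the contraction factor of a sweep, and $\rho_\infty\le\rho$ for the
spectral radius of $\MM$, which is the asymptotic factor per sweep. Let $\mu_1\ge\dots\ge\mu_m$ be
the eigenvalues of $\GM=\BM\BM^{*}$. The first $n$ are the squared singular values of $\BM$, the
others vanish, and their sum is $m$. We abbreviate $s=\mu_n=\|\BM^{\dagger}\|^{-2}$.

Dai and Sch\"on \cite[Theorem~1]{ds} proved for real systems that
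\begin{align}
\rho^2\le1-\frac{\lambda(2-\lambda)s}{2+\lambda^2m^2}.
\label{eq.ds}
\end{align}
For $\lambda=1$, the best coefficient of $s$ as $s\to0$ in a bound involving only $m$ and $s$ was
found by Feshchenko \cite{fe}, in the setting of general subspaces. Other bounds bring in the
largest singular value. Oswald and Zhou \cite{os,oz}, \cite[Theorem~1]{oz2} obtained
\begin{align}
\rho^2\le1-\frac{\lambda(2-\lambda)s}{\left(1+\frac12\lfloor\log_2(2m)\rfloor\lambda\mu_1\right)^2},
\label{eq.oz}
\end{align}
as well as a version in which the logarithm is a multiple of $\ln n$. Sun and Ye \cite{sy} and,
recently, Yu and Diakonikolas \cite{yd} gave refinements for $\lambda=1$. Particular matrices show
that neither the factor $m^2$ nor the logarithm can be dropped in general \cite{sy,os}. Such
examples do not say how slow the KA can be for a given list of singular values.

We answer this question by means of the two sums
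\begin{align}
H=\frac1m\sum_{j=1}^{n}\mu_j\cot\frac{(2j-1)\pi}{2m},\qquad
H_0=\frac1m\sum_{j=1}^{n-1}\mu_j\cot\frac{j\pi}{m}.
\label{eq.H}
\end{align}
The first governs $\rho$ and the second governs $\rho_\infty$. Our bound on $\rho$ is always
smaller than \eqref{eq.ds} and \eqref{eq.oz}. Over complex matrices, it gives the worst value of
$1-\rho^2$ up to an absolute constant, for each list of singular values and each $\lambda$.

The upper bounds use a classical idea from operator theory: triangular truncation is controlled by
the Matsaev norm $\sum_j\mu_j/(2j-1)$, see \cite{ma} and Gohberg and Krein \cite[Ch.~III]{gk}. The
lower bounds use weighted Fourier matrices. These extend the examples with equally spaced lines
\cite{oz2} and with equiangular rows \cite{sy} to arbitrary singular values.

Section~\ref{sec:new} contains the bounds and the proof of their optimality.
Section~\ref{sec:disc} compares them with earlier bounds, and identifies the exact worst square
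matrix for a given $s$. Section~\ref{sec:sum} lists what remains open.

\section{The new convergence result}
\label{sec:new}
It is convenient to use the parameter $t=(2-\lambda)/\lambda\in(0,\infty)$, and to measure a
contraction factor $q\in[0,1)$ by the increasing function
\begin{align}
E(q)=2ts\,\frac{1+q^2}{1-q^2},\qquad\text{so that}\qquad 1-q^2=\frac{4ts}{2ts+E(q)}.
\label{eq.E}
\end{align}
Let $\SM$ be the skew-Hermitian matrix with entries $S_{jl}=\sgn(j-l)G_{jl}$.

\begin{Theorem}
\label{th.norm}
Let $D=t^2+H^2+s\mu_1$. Then $E(\rho)\le D$, that is,
\begin{align}
\rho^2\le1-\delta,\qquad
\delta\triangleq\frac{4ts}{2ts+D}
=\frac{4\lambda(2-\lambda)s}{(2-\lambda)^2+2\lambda(2-\lambda)s+\lambda^2(H^2+s\mu_1)}.
\label{eq.main}
\end{align}
\end{Theorem}

The proof needs two lemmas. The first is the usual energy identity for a sweep (see
\cite{oz2,yd}), written around the midpoint of the initial and final errors.

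\begin{Lemma}
\label{lem.sweep}
Let $\vv_0\ne0$ and $\vv_j=(\IM-\lambda\PM_j)\vv_{j-1}$. Put $\uv=(\vv_0+\vv_m)/2$, and let $\rv$
have the entries $r_j=\frac\lambda2\bv_j^{*}\vv_{j-1}$. Then $\rv\neq0$,
\begin{align}
\BM^{*}\rv=\tfrac12(\vv_0-\vv_m),\qquad \BM\uv=(t\IM+\SM)\rv,\qquad
\|\vv_0\|^2-\|\vv_m\|^2=4t\|\rv\|^2,
\label{eq.sweep}
\end{align}
and
\begin{align}
E\left(\frac{\|\vv_m\|}{\|\vv_0\|}\right)=s\,\frac{\|\uv\|^2+\|\BM^{*}\rv\|^2}{\|\rv\|^2}.
\label{eq.id}
\end{align}
If $m=n$ and $\fv$ is a unit vector with $\GM\fv=s\fv$, then
\begin{align}
E(\rho)\ge t^2+\|\SM\fv\|^2+s^2.
\label{eq.sq}
\end{align}
\end{Lemma}

\begin{pf}
Summing $\vv_j=\vv_{j-1}-2r_j\bv_j$ gives the first identity in \eqref{eq.sweep}, and also
\begin{align*}
\vv_{j-1}=\uv-\sum_{l<j}r_l\bv_l+\sum_{l\ge j}r_l\bv_l.
\end{align*}
Multiplication by $\bv_j^{*}$ yields $\frac2\lambda r_j=(\BM\uv)_j-(\SM\rv)_j+r_j$, which is the
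second identity. Now $\vv_0=\uv+\BM^{*}\rv$ and $\vv_m=\uv-\BM^{*}\rv$, and $\rv^{*}\SM\rv$ is
purely imaginary. Hence
\begin{align*}
\|\vv_0\|^2-\|\vv_m\|^2=4\,\text{Re}\,\rv^{*}\BM\uv=4t\|\rv\|^2,\qquad
\|\vv_0\|^2+\|\vv_m\|^2=2\|\uv\|^2+2\|\BM^{*}\rv\|^2.
\end{align*}
If $\rv=0$, then $\BM\uv=0$, so $\uv=0$ and $\vv_0=0$. Thus $\rv\neq0$, and \eqref{eq.id} follows.
In particular $\rho<1$.

If $m=n$, the injective linear map $\vv_0\mapsto\rv$ is onto, so we may choose
$\rv=(t\IM-\SM)\fv$. Then
\begin{align*}
t^2+\|\SM\fv\|^2=\|\rv\|^2=\fv^{*}(t\IM+\SM)\rv=\fv^{*}\BM\uv\le\sqrt s\,\|\uv\|.
\end{align*}
Together with $\|\BM^{*}\rv\|^2\ge s\|\rv\|^2$ and \eqref{eq.id}, this proves \eqref{eq.sq}.
\end{pf}

The second lemma is a finite-dimensional inequality of Matsaev--Gohberg--Krein type. Its case
$\varphi=\pi/2$ and the method of proof should be regarded as classical \cite[Ch.~III]{gk}. We give
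the argument in full, since other values of $\varphi$ are needed below.

\begin{Lemma}
\label{lem.gk}
For every unit vector $\zv\in\CC^m$ and every $\varphi\in(0,\pi)$,
\begin{align}
|\zv^{*}\SM\zv|\le\frac1m\sum_{k=1}^{n}\mu_k\cot\frac{k\pi-\varphi}{m}
+(\zv^{*}\GM\zv)\cot\varphi.
\label{eq.gk}
\end{align}
In particular, $\|\SM\|\le H$.
\end{Lemma}

\begin{pf}
By continuity we may assume that all $p_j=|z_j|^2$ are positive. Let $\WM$ be the Hermitian matrix
with entries $W_{jl}=\bar z_jz_l(\ii\sgn(j-l)-\cot\varphi)$, and let
$\gamma_1\ge\dots\ge\gamma_m$ be its eigenvalues. The trace of a product of two Hermitian matrices
is at most the inner product of their decreasingly ordered eigenvalues \cite[Ch.~III]{bh}. So
\begin{align}
\ii\,\zv^{*}\SM\zv-(\zv^{*}\GM\zv)\cot\varphi=\tr(\GM^{T}\WM)\le\sum_{k=1}^m\mu_k\gamma_k.
\label{eq.tr}
\end{align}
Suppose that $\WM\yv=\gamma\yv$ with $\yv\ne0$, and put
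\begin{align*}
Y_j=\ii\sum_{l\le j}z_ly_l-\ii\sum_{l>j}z_ly_l-\cot\varphi\sum_{l=1}^mz_ly_l,
\qquad j=0,\dots,m.
\end{align*}
Then $Y_j-Y_{j-1}=2\ii z_jy_j$, and the eigenvalue equation reads
$2\gamma z_jy_j=p_j(Y_j+Y_{j-1})$. Consequently
\begin{align*}
Y_j=\frac{\gamma+\ii p_j}{\gamma-\ii p_j}\,Y_{j-1}.
\end{align*}
Thus $Y_0$ determines $\yv$, so $Y_0\ne0$ and all eigenvalues are simple. The definition of $Y_j$
also gives $Y_m=e^{-2\ii\varphi}Y_0$. Therefore
\begin{align*}
\Phi(\gamma)\triangleq\sum_{j=1}^m\arccot(\gamma/p_j)\in\pi\mathbb{Z}-\varphi,
\end{align*}
where $\arccot$ takes values in $(0,\pi)$. Since $\Phi$ decreases strictly from $m\pi$ to $0$, we
must have $\Phi(\gamma_k)=k\pi-\varphi$ for $k=1,\dots,m$.

When all $p_j$ equal $1/m$, the eigenvalues are $c_k=\frac1m\cot\frac{k\pi-\varphi}{m}$. The trace
of $\WM$ does not depend on $\zv$, so
\begin{align}
\sum_{k=1}^m\gamma_k=\sum_{k=1}^mc_k=-\cot\varphi.
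\label{eq.cot}
\end{align}
The function $p\mapsto\arccot(\gamma/p)$ is concave on $(0,\infty)$ for $\gamma\ge0$ and convex for
$\gamma\le0$. By Jensen's inequality, $\gamma_k\le c_k$ if $\gamma_k\ge0$, and $\gamma_k\ge c_k$ if
$\gamma_k\le0$. Hence the numbers $c_k-\gamma_k$ are first nonnegative and then nonpositive, and
their sum is zero. Since the $\mu_k$ decrease, $\sum_k\mu_k\gamma_k\le\sum_k\mu_kc_k$.

With \eqref{eq.tr}, this bounds $\ii\zv^{*}\SM\zv$ by the right hand side of \eqref{eq.gk}.
Replacing $\GM$ and $\zv$ by their complex conjugates bounds $-\ii\zv^{*}\SM\zv$ in the same way.
The last claim is the case $\varphi=\pi/2$, because $\ii\SM$ is Hermitian.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th.norm}]
By \eqref{eq.sweep} and Lemma~\ref{lem.gk},
\begin{align*}
s\|\uv\|^2\le\|\BM\uv\|^2=t^2\|\rv\|^2+\|\SM\rv\|^2\le(t^2+H^2)\|\rv\|^2.
\end{align*}
Insert this and $\|\BM^{*}\rv\|^2\le\mu_1\|\rv\|^2$ into \eqref{eq.id}, and maximize over $\vv_0$.
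\end{pf}

\begin{Remark}
Since $\cot x\le1/x$ on $(0,\pi)$,
\begin{align}
H\le\frac2\pi\sum_{j=1}^n\frac{\mu_j}{2j-1}
\le\min\left\{\frac{2m}{\pi},\ \frac{(2+\ln n)\mu_1}{\pi},\ \sqrt{\frac{m\mu_1}{2}}\right\}.
\label{eq.Hup}
\end{align}
The last entry follows from the Cauchy--Schwarz inequality. If $\mu_j\le\mu_1j^{-a}$ for some
$a>0$, then $H\le\frac2\pi(1+1/a)\mu_1$, whatever the size of the matrix.
\end{Remark}

For the asymptotic factor, $H$ can be replaced by $H_0$ at the price of a correction term.

\begin{Theorem}
\label{th.rad}
Let $D_\infty=t^2+(H_0+2\sqrt{s\mu_1})^2$. Then $E(\rho_\infty)\le D_\infty$, that is,
\begin{align*}
\rho_\infty^2\le1-\delta_\infty,\qquad\delta_\infty\triangleq\frac{4ts}{2ts+D_\infty}.
\end{align*}
\end{Theorem}

We first collect some elementary relations between the two sums.

\begin{Lemma}
\label{lem.H}
We have $0\le H_0\le H\le H_0+\frac2\pi(\mu_1-\mu_m)$ and $\mu_1-\mu_m\le2H$. If $m>n$, then
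$H\le4H_0$ and $\mu_1\le3\sqrt3H_0$. If $m=n$, then $\mu_1-\mu_{m-1}\le3\sqrt3H_0$.
\end{Lemma}

\begin{pf}
Put $\alpha_k=\frac1m\sum_{j\le k}\cot\frac{(2j-1)\pi}{2m}$ for $0\le k\le m$, and
$\beta_k=\frac1m\sum_{j\le k}\cot\frac{j\pi}{m}$ for $0\le k\le m-1$. Summation by parts gives
\begin{align*}
H=\sum_{k=1}^{n-1}(\mu_k-\mu_{k+1})\alpha_k+s\alpha_n,\qquad
H_0=\sum_{k=1}^{n-1}(\mu_k-\mu_{k+1})\beta_k+s\beta_{n-1}.
\end{align*}
Both sequences are concave and start at zero, with $\alpha_k=\alpha_{m-k}$ and
$\beta_k=\beta_{m-1-k}$. Hence they are nonnegative, $\alpha_k\ge\alpha_1$ for $1\le k\le m-1$, and
$\beta_k\ge\beta_1$ for $1\le k\le m-2$. As the cotangent decreases, $\alpha_k-\beta_k$ increases
from $0$ to $\alpha_1$ on $0\le k\le m-1$, and $\alpha_k-\beta_{k-1}$ decreases from $\alpha_1$ to
$0$ on $1\le k\le m$. It follows that
\begin{align*}
0\le H-H_0\le\alpha_1(\mu_1-\mu_m)\le H.
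\end{align*}
It also follows that $H_0\ge\beta_1\mu_1$ if $m>n$, and $H_0\ge\beta_1(\mu_1-\mu_{m-1})$ if $m=n$.
Finally, $\frac12\le\alpha_1\le\frac2\pi$, and for $m\ge3$ we have $\beta_1\ge1/(3\sqrt3)$ and
$\alpha_1=(1+1/\cos\frac\pi m)\beta_1\le3\beta_1$. For $m=2$ the last claim is trivial.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th.rad}]
Let $0<\varphi<\pi/2$. The differences $\cot\frac{k\pi-\varphi}{m}-\cot\frac{k\pi}{m}$ are positive
for $1\le k\le m-1$. By \eqref{eq.cot}, their sum divided by $m$ is
\begin{align*}
\frac1m\cot\frac\varphi m-\cot\varphi\le\frac1\varphi-\cot\varphi\le\frac13\tan\varphi,
\end{align*}
where we used $\arctan x\ge3x/(3+x^2)$ for $x\ge0$. The term $k=n$ in \eqref{eq.gk} is at most
$s/(n\pi-\varphi)\le s/4$. So every unit vector $\zv$ satisfies
\begin{align}
|\zv^{*}\SM\zv|\le H_0+\frac s4+\frac{\mu_1}{3}\tan\varphi+(\zv^{*}\GM\zv)\cot\varphi.
\label{eq.gk2}
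\end{align}

Apply Lemma~\ref{lem.sweep} to an eigenvector $\vv_0$ of $\MM$ whose eigenvalue has modulus
$\rho_\infty<1$. Then $\uv\ne0$ and $\BM^{*}\rv=c\uv$ for a scalar $c$. Put
\begin{align*}
\yv=\BM(\BM^{*}\BM)^{-1}\uv,\qquad s'=\|\uv\|^2/\|\yv\|^2\ge s.
\end{align*}
Since $\BM^{*}\yv=\uv$, the vector $\rv-c\yv$ lies in the kernel of $\BM^{*}$, and it is therefore
orthogonal to $\yv$. Thus $\zv^{*}\GM\zv\le s'$ for all unit vectors $\zv$ in the span $V$ of $\yv$
and $\rv$. Take $\tan\varphi=\sqrt{3s'/\mu_1}$ in \eqref{eq.gk2}. The compression of $\SM$ to $V$
is then a skew-Hermitian operator of norm at most
\begin{align*}
H_0+\frac s4+\frac{2}{\sqrt3}\sqrt{s'\mu_1}\le K\triangleq H_0+\sqrt{2s'\mu_1}.
\end{align*}
Hence $\|\uv\|^2=\yv^{*}\BM\uv=\yv^{*}(t\IM+\SM)\rv\le\sqrt{t^2+K^2}\,\|\yv\|\|\rv\|$, which gives
\begin{align*}
\frac{\|\uv\|^2}{\|\rv\|^2}\le\frac{t^2+K^2}{s'}\le\frac{t^2+(H_0+\sqrt{2s\mu_1})^2}{s}.
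\end{align*}
By \eqref{eq.id}, $E(\rho_\infty)\le t^2+(H_0+\sqrt{2s\mu_1})^2+s\mu_1\le D_\infty$.
\end{pf}

We turn to optimality. Call a list $\mu_1\ge\dots\ge\mu_n>0$ \emph{admissible} if its sum is $m$.
Given such a list, put $\nu_0=s$ and $\nu_k=\mu_k$ for $1\le k\le n-1$. With
$\omega=e^{2\pi\ii/m}$, define
\begin{align*}
\UM=\diag(1,\omega,\dots,\omega^{n-1}),\qquad
\gv=\left(\sqrt{\nu_k/m}\right)_{k=0}^{n-1},\qquad \bv_j=\UM^{-(j-1)}\gv.
\end{align*}
The $\bv_j$ are unit vectors, and $\sum_{j=1}^m\bv_j\bv_j^{*}=\diag(\nu_0,\dots,\nu_{n-1})$. So the
matrix $\BM_\star$ with rows $\bv_j^{*}$ has the prescribed squared singular values. It does not
depend on $\lambda$. Note that the smallest and the largest singular value are placed at
neighbouring frequencies.

\begin{Theorem}
\label{th.low}
For every admissible list and every $\lambda\in(0,2)$, the KA for the complex matrix $\BM_\star$
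satisfies:
\begin{enumerate}
\item[(a)] $1-\rho^2\le62\,\delta$, and if $m>n$, even $1-\rho_\infty^2\le62\,\delta$;
\item[(b)] $1-\rho_\infty^2\le152\,\delta_\infty$;
\item[(c)] $E(\rho_\infty)\ge t^2+H_0^2-3s\mu_1$.
\end{enumerate}
\end{Theorem}

\begin{pf}
Since $\UM^m=\IM$, we have $\MM=\TM^m$ with $\TM=\UM(\IM-\lambda\gv\gv^{*})$. Write
$\zeta=e^{2\ii w/m}$ and
\begin{align*}
h(w)=\frac1m\sum_{k=0}^{n-1}\nu_k\cot\frac{k\pi-w}{m}
=\frac{\ii}{m}\sum_{k=0}^{n-1}\nu_k\frac{\omega^k+\zeta}{\omega^k-\zeta}.
\end{align*}
The determinant formula for a rank-one update gives
\begin{align}
\frac{\det(\zeta\IM-\TM)}{\det(\zeta\IM-\UM)}
=1-\frac\lambda m\sum_{k=0}^{n-1}\frac{\nu_k\omega^k}{\omega^k-\zeta}
=\frac\lambda2\left(t+\ii h(w)\right).
\label{eq.det}
\end{align}
Write $\rho_\infty=e^{-2d}$ with $0<d\le\infty$. The eigenvalues $\zeta_1,\dots,\zeta_n$ of $\TM$
have modulus at most $e^{-2d/m}$, and
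\begin{align}
E(\rho_\infty)=2ts\coth(2d)\ge\max\{ts/d,\ 2ts\}.
\label{eq.d}
\end{align}

\emph{A bound for all parameters.} For real $w=x\in(0,\pi)$, the imaginary part of the logarithmic
derivative of \eqref{eq.det} is
\begin{align*}
F(x)\triangleq\frac{t\,h'(x)}{t^2+h(x)^2}
=\frac1m\sum_{j=1}^n\frac{1-|\zeta_j|^2}{|1-\zeta_je^{-2\ii x/m}|^2}.
\end{align*}
On $(0,\pi)$ the function $h$ increases from $-\infty$ to $+\infty$, so $\int_0^\pi F=\pi$. For real
$x$ and $y$,
\begin{align*}
\frac{|1-\zeta_je^{-2\ii y/m}|}{|1-\zeta_je^{-2\ii x/m}|}
\le1+\frac{2|x-y|}{m}\,\frac{|\zeta_j|}{1-|\zeta_j|}\le1+\frac{|x-y|}{d}.
\end{align*}
Therefore, for every $x\in(0,\pi)$,
\begin{align*}
\pi\ge F(x)\int_0^\pi\frac{\mathrm{d}y}{(1+|x-y|/d)^2}
\ge F(x)\int_0^\pi\frac{\mathrm{d}y}{(1+y/d)^2}=\frac{\pi F(x)}{1+\pi/d}.
\end{align*}
With \eqref{eq.d}, we obtain $tsF(x)\le(\pi+\frac12)E(\rho_\infty)$.

We use this at two places. As $x\to0$, we have $tsF(x)\to t^2$. At the zero $x_0\in(0,\pi)$ of $h$,
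\begin{align*}
\frac sm\cot\frac{x_0}{m}=\frac1m\sum_{k=1}^{n-1}\mu_k\cot\frac{k\pi-x_0}{m}\ge H_0\ge0,
\end{align*}
and the terms $k=0,1$ of $h'$ give
\begin{align*}
tsF(x_0)=s\,h'(x_0)\ge\frac{s^2}{m^2\sin^2\frac{x_0}{m}}+\frac{s\mu_1}{m^2\sin^2\frac{\pi-x_0}{m}}
\ge H_0^2+\frac{s\mu_1}{\pi^2}.
\end{align*}
With $Q=H_0^2+s\mu_1/\pi^2$, we have shown that
\begin{align}
\max\{t^2,Q\}\le(\pi+\tfrac12)E(\rho_\infty).
\label{eq.Q}
\end{align}

\emph{Parts (a) and (b).} The Cauchy--Schwarz inequality gives $D_\infty\le t^2+(1+4\pi^2)Q$. By
\eqref{eq.Q}, $D_\infty\le152E(\rho_\infty)$, and (b) follows from \eqref{eq.E}. If $m>n$, then
$D\le t^2+16Q$ by Lemma~\ref{lem.H}. So $D\le17(\pi+\frac12)E(\rho_\infty)\le62E(\rho_\infty)$,
which gives (a) in this case.

If $m=n$, then $G_{jl}=\frac1m\sum_{k=0}^{m-1}\nu_k\omega^{k(j-l)}$. The vector
$\fv=\one/\sqrt m$, where $\one$ is the vector of ones, satisfies $\GM\fv=s\fv$. Subtracting $s$
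from all $\nu_k$ changes only the diagonal of $\GM$, and leaves $\SM$ unchanged. For
$1\le k\le m-1$, summing geometric series yields
\begin{align*}
\sum_{l=1}^m\sgn(j-l)\,\omega^{k(j-l)}=\ii\cot\frac{k\pi}{m}-\frac{2\omega^{kj}}{1-\omega^k}.
\end{align*}
These cotangents sum to zero, and the Fourier vectors are orthogonal. With
$\eta=(\mu_1-s)/\pi$ we get
\begin{align*}
\|\SM\fv\|^2=H_0^2+\sum_{k=1}^{m-1}\frac{(\mu_k-s)^2}{m^2\sin^2\frac{k\pi}{m}}\ge H_0^2+\eta^2.
\end{align*}
On the other hand, Lemma~\ref{lem.H} gives
\begin{align*}
H^2+s\mu_1\le(H_0+2\eta)^2+s^2+\pi s\eta\le6(H_0^2+\eta^2+s^2).
\end{align*}
By \eqref{eq.sq}, $D\le6E(\rho)$. This completes (a).

\emph{Part (c).} Put $N^2=t^2+H_0^2$. We may assume $N^2>3s\mu_1$. Set $\nu_k=0$ for $n\le k<m$,
and extend $\nu_k$ to all integers with period $m$. The partial fraction expansion of the cotangent
gives
\begin{align}
h(w)=-\frac sw+H_0+h_1(w),\qquad
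h_1(w)=\sum_{l\ne0}\nu_l\left(\frac{1}{l\pi-w}-\frac1{l\pi}\right).
\label{eq.pf}
\end{align}
For $0<|w|\le1$,
\begin{align*}
|h_1(w)|\le\frac{\mu_1|w|}{\pi(\pi-1)}\sum_{l\neq0}\frac1{l^2}<\frac{\mu_1|w|}{2}.
\end{align*}
Let $X=\sqrt{N^2-2s\mu_1}$ and $R=s/X$. Since $X^2>s\mu_1$, we have $R<1$ and
$X+s\mu_1/(2X)\le N$. Thus, on the circle $|w|=R$,
\begin{align*}
|(H_0-\ii t)w-s|\ge NR-s\ge\mu_1R^2/2>|wh_1(w)|.
\end{align*}
The linear function on the left has its zero inside this circle. By Rouch\'e's theorem, the
analytic function $w(h(w)-\ii t)$ also has a zero $w$ with $|w|<R$. Its value at the origin is
$-s$, so $w\ne0$ and $h(w)=\ii t$. Imaginary parts in \eqref{eq.pf} give
\begin{align*}
t=\text{Im}\,w\sum_{l\in\mathbb{Z}}\frac{\nu_l}{|l\pi-w|^2},\qquad\text{so}\qquad
0<\text{Im}\,w\le\frac{tR^2}{s}=\frac{ts}{X^2}.
\end{align*}
By \eqref{eq.det}, $e^{2\ii w}$ is an eigenvalue of $\MM$. Hence $d\le\text{Im}\,w$, and
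\eqref{eq.d} yields $E(\rho_\infty)\ge X^2$, which implies (c).
\end{pf}

\begin{Remark}
The quantity $\delta$ is largest at $t_*=\sqrt{H^2+s\mu_1}$, that is, at $\lambda=2/(1+t_*)$, where
it equals $2s/(t_*+s)$. Since $\BM_\star$ does not depend on $\lambda$, no way of choosing
$\lambda$ can guarantee more than $62$ times this decrease. For $m>n$, part (a) also shows that
analysing many sweeps together gains at most a constant factor, because
$\|\MM^k\|\ge\rho_\infty^k$.
\end{Remark}

In two natural regimes, the upper and lower bounds have the same leading constant.

\begin{Corollary}
\label{cor.sharp}
Let $\kappa=\sqrt{\mu_1/s}$ be the condition number of $\BM$, and take the minima below over all
complex matrices with unit rows and a given admissible list. If $m>n$ or $\lambda\le1$, then
\begin{align*}
\min(1-\rho_\infty^2)=\frac{4\lambda(2-\lambda)s}{(2-\lambda)^2+\lambda^2H_0^2}
\left(1+O(1/\kappa)\right)\qquad\text{as }\kappa\to\infty.
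\end{align*}
For all $m\ge n$ and all $\lambda$, we have $\min(1-\rho^2)=\delta\,(1+O(\mu_1/H))$ as
$H/\mu_1\to\infty$. The implied constants are absolute.
\end{Corollary}

\begin{pf}
Let $N^2=t^2+H_0^2$. We claim that $\mu_1\le6N$ under the first hypothesis. For $m>n$ this follows
from Lemma~\ref{lem.H}. For $m=n$ and $t\ge1$ we have $\mu_{m-1}\le m/(m-1)\le2t$, so that
$\mu_1\le3\sqrt3H_0+2t\le6N$. Hence $\sqrt{s\mu_1}\le6N/\kappa$ and $ts\le6N^2/\kappa^2$. By
Theorem~\ref{th.rad} and Theorem~\ref{th.low}(c), the largest value of $2ts+E(\rho_\infty)$ is
$N^2(1+O(1/\kappa))$. The first statement now follows from \eqref{eq.E}.

For the second statement, Theorem~\ref{th.low}(c) and Lemma~\ref{lem.H} show that $\BM_\star$
satisfies $E(\rho)\ge D-\frac4\pi H\mu_1-4\mu_1^2$. It remains to use $D\ge H^2$ and
Theorem~\ref{th.norm}.
\end{pf}

The next corollary transfers the lower bound to real matrices with paired singular values.

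\begin{Corollary}
\label{cor.real}
Let $m$ and $n\ge4$ be even, and let an admissible list satisfy $\mu_{2j-1}=\mu_{2j}$ for all $j$.
Then some real matrix with unit rows and this list has $1-\rho^2\le124\,\delta$ for all
$\lambda\in(0,2)$.
\end{Corollary}

\begin{pf}
Take the matrix $\BM_\star$ of size $\frac m2\times\frac n2$ for the list $\mu_j'=\mu_{2j}$, and
mark its quantities with a prime. Identify $\CC^{n/2}$ with $\R^n$, and replace each $\bv_j$ by the
two orthonormal real vectors $\bv_j$ and $\ii\bv_j$. The two corresponding real steps together
equal the complex step. So $\rho$ is unchanged, and each singular value is repeated twice.

Put $\theta_j=(2j-1)\pi/m$ and $\epsilon=\pi/(2m)\le\pi/8$. Pairing opposite cotangents, with
$\mu'_j=0$ for $j>n/2$, gives
\begin{align*}
H'=\frac2m\sum_{j\le m/4}(\mu_j'-\mu'_{m/2+1-j})\cot\theta_j.
\end{align*}
All terms are nonnegative. The same sum equals $H$ when $\cot\theta_j$ is replaced by
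\begin{align*}
\frac{\cot(\theta_j-\epsilon)+\cot(\theta_j+\epsilon)}{2}
=\frac{\cot\theta_j}{1-\sin^2\epsilon/\sin^2\theta_j}
\le\frac{\cot\theta_j}{1-1/(4\cos^2\epsilon)}\le\sqrt2\cot\theta_j.
\end{align*}
Thus $H\le\sqrt2H'$ and $\delta'\le2\delta$, and Theorem~\ref{th.low}(a) finishes the proof.
\end{pf}

Finally, we return to the data in \eqref{eq.ds}, together with the number of columns.

\begin{Corollary}
\label{cor.eff}
Put $p=\min\{n,m-n\}$ and
\begin{align*}
m_{\rm eff}=m-ns+s\sum_{j=1}^{p}\frac1{2j-1}\le m.
\end{align*}
Then
\begin{align}
1-\rho^2\ge\frac{4\lambda(2-\lambda)s}
{(2-\lambda)^2+2\lambda(2-\lambda)s+\lambda^2\left(s+\frac2\pi m_{\rm eff}\right)^2}.
\label{eq.eff}
\end{align}
For all $m\ge n\ge2$, $0<s\le m/n$ and $0<\lambda<2$, some complex matrix attains the right hand
side up to an absolute constant factor.
\end{Corollary}

\begin{pf}
The numbers $\mu_j-s$, $j\le n$, are nonnegative and have sum $m-ns$. Hence
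$\mu_1\le s+m_{\rm eff}$. With $\alpha_k$ as in the proof of Lemma~\ref{lem.H}, we also have
\begin{align}
H\le(m-ns)\alpha_1+s\alpha_p\le\tfrac2\pi m_{\rm eff}.
\label{eq.Heff}
\end{align}
So $H^2+s\mu_1\le(s+\frac2\pi m_{\rm eff})^2$, and Theorem~\ref{th.norm} gives \eqref{eq.eff}.

For the list $(m-(n-1)s,s,\dots,s)$, the first inequality in \eqref{eq.Heff} is an equality.
Convexity of $1/x-\cot x$ gives $\cot x\ge1/x-4x/\pi^2$ on $(0,\pi/2]$. Hence, for $1\le k\le m/2$,
\begin{align*}
\alpha_k\ge\frac2\pi\left(\sum_{j=1}^k\frac1{2j-1}-\frac{k^2}{m^2}\right)
\ge\frac{3}{2\pi}\sum_{j=1}^k\frac1{2j-1}.
\end{align*}
For this list we get $(s+\frac2\pi m_{\rm eff})^2\le(s+\frac43H)^2\le3(H^2+s\mu_1)$, and
Theorem~\ref{th.low}(a) applies.
\end{pf}

\section{Discussion and illustration}
\label{sec:disc}
We compare Theorem~\ref{th.norm} with the bounds of \cite{ds}, of \cite{oz2,sy,yd}, of the Meany
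inequality, and of the randomized algorithm. For this purpose, write
$\delta=\lambda(2-\lambda)s/\Delta$, where
\begin{align}
\Delta=\left(1-\tfrac\lambda2\right)^2+\lambda\left(1-\tfrac\lambda2\right)s
+\tfrac{\lambda^2}{4}(s\mu_1+H^2)
\le\left(1+\tfrac{\lambda}{2}\mu_1\right)^2+\tfrac{\lambda^2}{4}H^2.
\label{eq.Delta}
\end{align}

\subsection{Comparison with the bound of Dai and Sch\"on}
From $\mu_1\le m$, \eqref{eq.Hup} and \eqref{eq.Delta} we get
$\Delta\le2+(\frac12+\frac1{\pi^2})\lambda^2m^2$. So \eqref{eq.main} is strictly smaller than
\eqref{eq.ds} for every matrix and every $\lambda$. Corollary~\ref{cor.eff} shows when the factor
$m^2$ is really needed. It has the right order if $ns$ is at most a fixed fraction of $m$. At the
other extreme, $m=2n$ and $s=2$, the number $m_{\rm eff}$ is only of order $\ln n$.

\subsection{Comparison with the logarithmic bounds}
Let $\ell=\lfloor\log_2(2m)\rfloor\ge2$. By \eqref{eq.Hup}, $H\le(1+\ln2)\ell\mu_1/\pi$, so
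$\mu_1^2+H^2<\ell^2\mu_1^2$. Then \eqref{eq.Delta} shows that \eqref{eq.main} is always strictly
smaller than \eqref{eq.oz}.

For $\lambda=1$, the bounds of Sun and Ye \cite{sy}, as restated for the KA in \cite{yd}, have
$m\mu_1$ or $(2+\frac1\pi\ln m)^2\mu_1^2$ in place of $\Delta$. Yu and Diakonikolas \cite{yd} have
$s+(1+\frac12\lceil\log_2n\rceil)^2\mu_1^2$. Each of these exceeds $\Delta$. Indeed, $\mu_1\ge1$,
$s\le m/2$ and \eqref{eq.Hup} give
\begin{align*}
\Delta=\frac{1+2s+s\mu_1+H^2}{4}
\le\min\left\{\frac58m\mu_1,\ \left(1+\frac{(2+\ln n)^2}{4\pi^2}\right)\mu_1^2\right\}.
\end{align*}
The paper \cite{yd} also gives the denominator $s+\|\LM\|^2$, where $\LM$ is the strictly lower
triangular part of $\GM$, and its relaxation by $\|\LM\|_F^2=\frac12(\sum_j\mu_j^2-m)$. The former
depends on the order of the rows, and not only on the singular values. Both can be smaller than
$\Delta$, for instance for nearly orthonormal rows.

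As an illustration, let $\lambda=1$ and $m=2n$, and let $\mu_j$ be proportional to $j^{-1/4}$ for
$j\le n$. Then $s$ is of order $1$, while $\mu_1$ and $H$ are of order $n^{1/4}$. The guaranteed
values of $1-\rho^2$ have the following orders.
\begin{center}
\begin{tabular}{lc}
\hline
Bound & Order\\
\hline
Dai and Sch\"on \cite{ds} & $n^{-2}$\\
Denominator $m\mu_1$ \cite{sy} & $n^{-5/4}$\\
Frobenius relaxation \cite{yd} & $n^{-1}$\\
Logarithmic bounds \cite{oz,sy,yd} & $n^{-1/2}/\ln^2n$\\
Theorem~\ref{th.norm} (attained by $\BM_\star$) & $n^{-1/2}$\\
\hline
\end{tabular}
\end{center}
So the gain over the best of these earlier bounds is unbounded.

\subsection{Square systems and the Meany inequality}
For $m=n$ and $\lambda=1$, the Meany inequality \cite{me} gives $\rho^2\le1-\prod_j\mu_j$. This is
exact for $n=2$, but the product can be exponentially small in $n$. An example is a real square
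matrix with equiangular rows, whose Gram matrix is
\begin{align*}
\GM_s=s\IM+(1-s)\one\one^{T},\qquad0<s\le1.
\end{align*}
Sun and Ye \cite{sy} used this matrix as a hard instance. It is in fact the exact worst case among
square matrices with a given $s$.

\begin{Proposition}
Let $m=n$, $0<s\le1$ and $0<\lambda<2$. Among all real or complex matrices with unit rows and
$\mu_n=s$, the factor $\rho$ is largest when $\GM=\GM_s$. For this matrix,
\begin{align}
t^2+H^2+s^2\le E(\rho)\le t^2+H^2+s\mu_1,\qquad H=(1-s)\cot\frac{\pi}{2m}.
\label{eq.equi}
\end{align}
\end{Proposition}

\begin{pf}
By \eqref{eq.sweep}, $\BM\vv_0=(t\IM+\SM+\GM)\rv=\frac2\lambda(\IM+\lambda\LM)\rv$. With the last
identity in \eqref{eq.sweep}, this gives a form of the Xu--Zikatanov identity \cite{xz},
\begin{align}
\frac{\lambda(2-\lambda)}{1-\rho^2}=\|\BM^{-1}(\IM+\lambda\LM)\|^2
=\max_{\yv\ne0}\frac{\|(\IM+\lambda\LM^{*})\yv\|^2}{\yv^{*}\GM\yv}.
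\label{eq.xz}
\end{align}
Let $\Gamma$ be the value of \eqref{eq.xz} for $\GM_s$. If $s=1$, then $\GM=\IM=\GM_s$. Otherwise
$(\GM-s\IM)/(1-s)$ is positive semidefinite with unit diagonal, so its entries are
$\cv_j^{*}\cv_l$ for some unit vectors $\cv_j$. With $\zv_j=y_j\cv_j$,
\begin{align*}
\|(\IM+\lambda\LM^{*})\yv\|^2
&=\sum_j\Big|\cv_j^{*}\Big(\zv_j+\lambda(1-s)\sum_{l>j}\zv_l\Big)\Big|^2
\le\sum_j\Big\|\zv_j+\lambda(1-s)\sum_{l>j}\zv_l\Big\|^2\\
&\le\Gamma\Big(s\sum_j\|\zv_j\|^2+(1-s)\Big\|\sum_j\zv_j\Big\|^2\Big)=\Gamma\,\yv^{*}\GM\yv.
\end{align*}
The second inequality is the definition of $\Gamma$, applied to each coordinate of the $\zv_j$.
This proves the first claim.

For $\GM_s$ we have $\mu_1=s+m(1-s)$, and all other eigenvalues equal $s$. This gives the value of
$H$. The two vectors $(e^{\pm\ii\pi j/m})_j$ are orthogonal eigenvectors of $\SM$ with eigenvalues
$\mp\ii H$. Their span contains $(\cos\frac{(2j-1)\pi}{2m})_j$, which is orthogonal to $\one$.
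After normalization, this vector satisfies $\GM_s\fv=s\fv$ and $\|\SM\fv\|=H$. Now \eqref{eq.equi}
follows from \eqref{eq.sq} and Theorem~\ref{th.norm}.
\end{pf}

\begin{Remark}
The ratio of the two bounds in \eqref{eq.equi} tends to one as $s\to0$. Hence $\delta$ in
Theorem~\ref{th.norm} cannot be multiplied by any constant larger than one, even for real matrices
and fixed $m$ and $\lambda$. For $\lambda=1$, the limit of $(1-\rho^2)/s$ is
$4\sin^2\frac{\pi}{2m}$, in agreement with \cite{fe}.
\end{Remark}

\subsection{Comparison with the randomized algorithm}
Let $\lambda=1$. Applied to $\BM$, $m$ steps of the randomized algorithm of Strohmer and Vershynin
\cite{sv} multiply the expected squared error by at most $(1-s/m)^m\le e^{-s}$. Since $\mu_m\le1$,
Lemma~\ref{lem.H} gives $\mu_1\le1+2H$, so $\delta$ is of order $s/(1+H^2)$. Thus, for each list of
singular values, the decrease $1-\rho^2$ for the worst complex matrix differs from the exponent $s$
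in the randomized guarantee by a factor of order $1+H^2$.

\section{Summary}
\label{sec:sum}
Two cotangent sums of the squared singular values give upper bounds on the one-sweep factor and on
the asymptotic factor of the KA, for real and complex systems. Over complex matrices, they
determine the worst values of $1-\rho^2$ and $1-\rho_\infty^2$ up to absolute constants, for every
list of singular values and every relaxation parameter. They give the exact leading constant in the
regimes of Corollary~\ref{cor.sharp}.

Two questions remain. The constants in Theorem~\ref{th.low} have not been optimized, and we do not
know the exact worst value of $\rho$ for a general list. Over the reals, optimality of
Theorem~\ref{th.norm} has been proved only for paired singular values and for the equiangular
family, and it would be of interest to cover all lists.

\begin{thebibliography}{99}
\bibitem{kac} S.~Kaczmarz, ``Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen,''
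\emph{Bull. Int. Acad. Polon. Sci. Lett. A}, vol.~35, pp.~355--357, 1937.
\bibitem{ds} L.~Dai and T.~B. Sch\"on, ``On the exponential convergence of the Kaczmarz
algorithm,'' arXiv:1411.4017, 2014.
\bibitem{fe} I.~Feshchenko, ``On the optimal error bound for the first step in the method of cyclic
alternating projections,'' arXiv:1908.00531, 2019.
\bibitem{os} P.~Oswald, ``On the convergence rate of SOR: a worst case estimate,''
\emph{Computing}, vol.~52, pp.~245--255, 1994.
\bibitem{oz} P.~Oswald and W.~Zhou, ``Convergence analysis for Kaczmarz-type methods in a Hilbert
space framework,'' \emph{Linear Algebra Appl.}, vol.~478, pp.~131--161, 2015.
\bibitem{oz2} P.~Oswald and W.~Zhou, ``Random reordering in SOR-type methods,'' arXiv:1510.04727,
2015.
\bibitem{sy} R.~Sun and Y.~Ye, ``Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap
with randomized version,'' \emph{Math. Program.}, vol.~185, pp.~487--520, 2021.
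\bibitem{yd} R.~Yu and J.~Diakonikolas, ``Tight convergence bounds for the classical Kaczmarz
method,'' arXiv:2609.32034, 2026.
\bibitem{ma} V.~I. Matsaev, ``On a class of completely continuous operators,'' \emph{Dokl. Akad.
Nauk SSSR}, vol.~139, pp.~548--551, 1961.
\bibitem{gk} I.~C. Gohberg and M.~G. Krein, \emph{Theory and Applications of Volterra Operators in
Hilbert Space}. American Mathematical Society, 1970.
\bibitem{bh} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{me} R.~K. Meany, ``A matrix inequality,'' \emph{SIAM J. Numer. Anal.}, vol.~6,
pp.~104--107, 1969.
\bibitem{xz} J.~Xu and L.~Zikatanov, ``The method of alternating projections and the method of
subspace corrections in Hilbert space,'' \emph{J. Amer. Math. Soc.}, vol.~15, pp.~573--597, 2002.
\bibitem{sv} T.~Strohmer and R.~Vershynin, ``A randomized Kaczmarz algorithm with exponential
convergence,'' \emph{J. Fourier Anal. Appl.}, vol.~15, pp.~262--278, 2009.
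\end{thebibliography}

\end{document}
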